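# Generalized vector variational inequalities with discontinuous operators and point-dependent scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a convex set, $T$ a multifunction on $K$, and $f$ a mapping into a locally convex space ordered by a solid cone $C$. We look for $\hat x\in K$ and $\hat y\in T(\hat x)$ with
$$f(\hat x,\hat y,z)\notin-\operatorname{int}C,\quad\forall z\in K.$$
Kien, Wong and Yao solved this problem when a single positive functional makes the scalarized level sets closed on all of $K$. We give each point $x$ its own weak\* compact convex set $U(x)$ of normalized positive functionals and require closedness only at $x$, jointly in the point and the functional. Under minimax and coercivity assumptions, a strong solution exists if any $N=\min\{\dim K,d+1\}$ of these sets intersect. Here $d$ is a covering-type dimension of the set of points at which $U(x)$ omits some normalized positive functional. On the unit ball of a separable Hilbert space, this intersection condition characterizes the families of sets that guarantee solvability.

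## 1. Introduction

All spaces below are real and Hausdorff. Let $Z$ be a locally convex space and $C\ne Z$ a closed convex cone in $Z$ with nonempty interior. We write $c<0$ when $-c\in\operatorname{int}C$, and $c\not<0$ otherwise. The dual cone of $C$ is $C^*$. A *polytope* is the convex hull of a nonempty finite set.

Let $X,Y$ be topological vector spaces, $K\subseteq X$ a nonempty convex set, and $D\subseteq Y$. Given $T:K\to2^D$ and $f:K\times D\times K\to Z$, the generalized vector variational inequality has a strong form and a weak form:

**(V)** Find $\hat x\in K$ and $\hat y\in T(\hat x)$ such that $f(\hat x,\hat y,z)\not<0$ for all $z\in K$.

**(W)** Find $\hat x\in K$ such that each $z\in K$ admits $y\in T(\hat x)$ with $f(\hat x,y,z)\not<0$.

The corresponding sets of points $\hat x$ are denoted by $S_V\subseteq S_W$. If $D$ consists of linear operators and $f(x,y,z)=y(z-x)$, then (V) is the set-valued vector variational inequality. If $f$ does not depend on $y$, it is the vector equilibrium problem.

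Existence theorems in which closedness of level sets replaces continuity of the operator were given in the scalar case by Ricceri (1985); see Cubiotti and Yao (2011) for later developments. The work closest to ours is that of Kien, Wong and Yao (2008). Their Theorem 3.1 assumes that $X$ is a dual Banach space, $Y$ is locally convex, and $T$ has nonempty weakly compact convex values. The mapping $f$ vanishes for $z=x$, is $C$-convex and $C$-lower semicontinuous in $z$, and is $C$-concave and $C$-upper semicontinuous in $y$. Under a coercivity condition they obtain $S_V\neq\emptyset$, provided there is **one** $u^*\in C^*\setminus\{0\}$ such that
$$F(z)=\Big\{x\in K:\sup_{y\in T(x)}\langle u^*,f(x,y,z)\rangle\ge0\Big\}\ \text{ is weak* closed for every } z\in K. \tag{1}$$
They point out that it is unclear when such a functional exists.

Moving constraints were subsequently treated by Kien, Huy and Wong (2009), and by Patriche (2016) for semicontinuous $T$. Closedness in scalar theorems of this kind can also be relaxed to the transfer closedness of Tian (1992). Applying a scalar theorem to $\langle u^*,f\rangle$, however, still requires one functional that works everywhere.

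The purpose of this paper is to remove that requirement and to determine what must replace it. Each point $x$ receives its own set $U(x)$ of functionals. Under the other assumptions of Theorem 3.1, it suffices that any
$$N=\min\{\dim K,\ d+1\}$$
of these sets intersect, where $d$ measures the dimension of the exceptional set. Even this is needed only for points with overlapping neighborhoods. The theorem implies the result of Kien, Wong and Yao, and it covers problems that are not transfer closed for any fixed functional. For $Z=\mathbb R$ it reduces to a transfer form of Fan's inequality, so the gain is specific to vector problems.

As an illustration, consider a single-valued vector variational inequality with $m$ criteria on a compact convex set of dimension $n$. If at most $k$ criteria are discontinuous at each point and $m>kn$, then it has a solution, although every criterion may be discontinuous. The bound $m>kn$ cannot be improved.

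The proof uses the selection argument of Browder (1968), classical coverings from dimension theory, and, as in Kien, Wong and Yao (2008), Sion's minimax theorem. Coverings alone would give $\dim K+1$ in place of $\dim K$. The exact number comes from collapsing the regions of highest covering multiplicity to points. Intersection conditions of finite order occur in the selection theory of Deutsch and Kenderov (1983), and a related dimension count occurs in the central point theorem of Karasev (2012). We know of no earlier existence theorem for (V) based on such a condition.

Section 2 collects the tools. Section 3 contains the main theorem and its consequences. Section 4 treats locally star-pseudomonotone operators, and Section 5 proves that the intersection condition is exact.

## 2. Preliminaries

Fix $e\in\operatorname{int}C$ and put
$$B=\{u\in C^*:\langle u,e\rangle=1\}.$$
We give $B$ the weak\* topology. It is nonempty, compact and convex, and
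$$c<0\iff\langle u,c\rangle<0\ \text{ for all }u\in B. \tag{2}$$

The following are standing assumptions.

- **(A1)** Each $T(x)$ is nonempty, compact and convex.
- **(A2)** $f(x,y,x)\in C$ for all $x\in K$ and $y\in T(x)$.
- **(A3)** For $x\in K$, $y\in T(x)$ and $u\in B$, the function $\langle u,f(x,y,\cdot)\rangle$ is quasiconvex on $K$ and lower semicontinuous (l.s.c.) on each polytope in $K$.
- **(A4)** For $x,z\in K$ and $u\in B$, the function $\langle u,f(x,\cdot,z)\rangle$ is quasiconcave and upper semicontinuous (u.s.c.) on $T(x)$.

They follow from the assumptions of Kien, Wong and Yao recalled above when $Y$ carries its weak topology. None of them concerns continuity in $x$. Define
$$\varphi(x,u,z)=\max_{y\in T(x)}\langle u,f(x,y,z)\rangle,\qquad Q(x,u)=\{z\in K:\varphi(x,u,z)<0\},$$
$$S=\{x\in K: Q(x,u)=\emptyset\text{ for some }u\in B\}.$$
The function $\varphi$ is convex in $u$. By (A2) and (A3), the set $Q(x,u)$ is convex and does not contain $x$.

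**Definition 2.1.** Let $\emptyset\ne U\subseteq B$ and $x\in K$. For $u\in U$, let $Q_U(x,u)$ be the set of $z\in K$ such that $\varphi(\cdot,\cdot,z)<0$ on a neighborhood of $(x,u)$ in $K\times U$. The problem is called

(a) *$U$-closed at $x$* if $Q_U(x,u)=Q(x,u)$ for all $u\in U$;

(b) *transfer $U$-closed at $x$* if $x\in S$, or $Q_U(x,u)\ne\emptyset$ for all $u\in U$.

Property (a) implies (b), which is modeled on Tian (1992). For $u^*\in B$, the sets $F(z)$ in (1) are closed in $K$ exactly when the problem is $\{u^*\}$-closed at every point. On a polytope, closedness can be checked one functional at a time.

**Proposition 2.2.** *Let $U\subseteq B$ be a polytope and $x\in K$.*

*(a) The function $\varphi(x,\cdot,z)$ is u.s.c. on $U$ for every $z\in K$.*

*(b) If the problem is $\{u\}$-closed at $x$ for each $u\in U$, then it is $U$-closed at $x$.*

*Proof.* Let $U=\operatorname{co}\{u_1,\dots,u_r\}$, $u\in U$ and $0<t<1$. Since $U$ is described in its affine hull by finitely many affine inequalities, $U_t=(1-t)u+tU$ is a neighborhood of $u$ in $U$. By convexity,
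$$\varphi(x',u',z)\le\max_j\varphi(x',(1-t)u+tu_j,z),\qquad x'\in K,\ u'\in U_t.$$
For $x'=x$ the right side is at most $(1-t)\varphi(x,u,z)+t\max_j\varphi(x,u_j,z)$. Letting $t\to0$ gives (a).

If $\varphi(x,u,z)<0$, choose $t$ so that this bound is negative. Under the hypothesis of (b), each of the $r$ terms in the displayed maximum stays negative for $x'$ near $x$. Hence $z\in Q_U(x,u)$. $\square$

We write $\dim K\in\{0,1,\dots,\infty\}$ for the dimension of the affine hull of $K$. For other sets, $\dim$ means covering dimension. Since $K$ need not be metrizable, we also use a relative notion.

**Definition 2.3.** A set $E\subseteq K$ is *zero-dimensional in $K$* if, for every family $\mathcal V$ of open subsets of $K$ covering $E$, one can cover $E$ by pairwise disjoint open subsets of $K$, each contained in a member of $\mathcal V$. We denote by $d_K(E)$ the least integer $d\ge-1$ such that $E$ is contained in a union of $d+1$ sets that are zero-dimensional in $K$. If there is none, $d_K(E)=\infty$.

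**Proposition 2.4.** *(a) If $E$ is countable, then $d_K(E)\le0$.*

*(b) If $K$ is metrizable, then $d_K(E)\le\dim E$.*

*Proof.* (a) Let $\mathcal V$ cover $E=\{a_1,a_2,\dots\}$. By complete regularity there are continuous $h_i:K\to[0,1]$ with $h_i(a_i)=1$, each vanishing outside a member of $\mathcal V$. Choose $t_i\in(0,1)\setminus h_i(E)$. The sets $\{h_i>t_i\}\cap\bigcap_{j<i}\{h_j<t_j\}$ have the required properties.

(b) We use two classical facts (Engelking, 1978, Sections 3.2 and 4.1). A metrizable space of dimension at most $d<\infty$ is a union of $d+1$ subspaces of dimension at most $0$. Every open cover of such a subspace $E_0$ has a refinement by disjoint relatively open sets.

Each member $G$ of such a refinement extends to the open set
$$\{x\in K:\operatorname{dist}(x,G)<\operatorname{dist}(x,E_0\setminus G)\},$$
where $\operatorname{dist}(x,\emptyset)=\infty$. These extensions are disjoint. Intersecting each with a member of $\mathcal V$ that contains $G$ shows that $E_0$ is zero-dimensional in $K$. $\square$

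The next lemma is a version of the standard covering of a cubical grid by neighborhoods of its faces.

**Lemma 2.5.** *Let $\delta>0$ and give $\mathbb R^n$ the maximum norm. The set $\mathbb R^n\setminus\delta\mathbb Z^n$ can be covered by open sets of diameter at most $\delta$ so that no point lies in more than $n$ of them.*

*Proof.* Put $d_j(\xi)=\operatorname{dist}(\xi_j,\delta\mathbb Z)$. For a proper subset $J$ of $\{1,\dots,n\}$, consider the open set
$$\Omega_J=\{\xi: d_l(\xi)>0\text{ for }l\notin J,\ \text{ and }\ d_j(\xi)<d_l(\xi)\text{ for }j\in J,\ l\notin J\}.$$
A point $\xi\notin\delta\mathbb Z^n$ lies in $\Omega_J$ for $J=\{j:d_j(\xi)=0\}$. Distinct sets $J$ of equal cardinality give disjoint sets $\Omega_J$, and only $n$ cardinalities occur. On $\Omega_J$ the coordinates outside $J$ avoid $\delta\mathbb Z$, and those in $J$ avoid $\delta(\mathbb Z+\frac12)$. So the components of the sets $\Omega_J$ form the desired cover. $\square$

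We finish with two known results.

**Theorem 2.6 (Browder, 1968).** *Let $L$ be a compact space and $P$ a multifunction from $L$ to a topological vector space, with convex values. Suppose every point has a neighborhood on which the values of $P$ have a common element. Then $P$ has a continuous selection with values in the convex hull of finitely many points of $P(L)$.*

The selection is obtained by averaging these common elements with a finite partition of unity.

**Theorem 2.7 (Sion, 1958).** *Let $A,A'$ be nonempty compact convex sets in topological vector spaces. If $h:A\times A'\to\mathbb R$ is l.s.c. and quasiconvex in the first variable, and u.s.c. and quasiconcave in the second, then $\min_A\max_{A'}h=\max_{A'}\min_Ah$.*

## 3. Existence of solutions for discontinuous operators

For each $x\in K$, let $U(x)$ be a nonempty compact convex subset of $B$. No continuity of $x\mapsto U(x)$ is assumed. Put
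$$E=\{x\in K:U(x)\ne B\},\qquad N=\min\{\dim K,\ d_K(E)+1\}.$$
We consider the following conditions.

- **(i)** The problem is transfer $U(x)$-closed at $x$, for every $x\in K$.
- **(ii)** The points $x\in K$ have neighborhoods $V(x)$ in $K$ such that, for every integer $p$ with $1\le p\le N$ and all $x_1,\dots,x_p\in K$,
$$V(x_1)\cap\dots\cap V(x_p)\ne\emptyset\ \Longrightarrow\ U(x_1)\cap\dots\cap U(x_p)\ne\emptyset.$$
- **(iii)** There are a compact set $K_0\subseteq K$ and a nonempty compact convex set $K_1\subseteq K$ such that $Q_{U(x)}(x,u)\cap K_1\ne\emptyset$ for all $x\in K\setminus K_0$ and $u\in U(x)$.

Condition (ii) holds with $V(x)=K$ if any $N$ of the sets $U(x)$ intersect. Condition (iii) is a coercivity condition of the type used by Fan (1984). It is automatic when $K$ is compact.

**Theorem 3.1.** *Assume (A1)–(A4) and (i)–(iii). Then there exist $\hat x\in K$, $\hat y\in T(\hat x)$ and $\hat u\in B$ such that*
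$$\langle\hat u,f(\hat x,\hat y,z)\rangle\ge0,\quad\forall z\in K. \tag{3}$$
*In particular, $f(\hat x,\hat y,z)\not<0$ for all $z\in K$.*

*Proof.* It is enough to show that $S\ne\emptyset$. Indeed, let $Q(\hat x,\hat u)=\emptyset$. For each polytope $A\subseteq K$, Theorem 2.7 shows that the closed set
$$\{y\in T(\hat x):\langle\hat u,f(\hat x,y,z)\rangle\ge0\text{ for all }z\in A\}$$
is nonempty. These sets have the finite intersection property. Compactness of $T(\hat x)$ gives (3), and (2) gives the last assertion.

Suppose from now on that $S=\emptyset$. Then $\dim K\ge1$ by (A2).

*Step 1: finite sets of test points.* Fix $x\in K$. By (i), each $u\in U(x)$ admits a point of $Q_{U(x)}(x,u)$, and by (iii) we may take it in $K_1$ if $x\notin K_0$. Since $U(x)$ is compact, we can choose a finite set $A(x)\subseteq K$ and shrink $V(x)$ to an open neighborhood of $x$ so that the following holds:

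$(*)$ For each $u\in U(x)$ there are $z\in A(x)$ and a neighborhood $W$ of $u$ in $U(x)$ with $\varphi(\cdot,\cdot,z)<0$ on $V(x)\times W$.

Moreover, $A(x)\subseteq K_1$ for $x\notin K_0$. Shrinking the neighborhoods preserves (ii).

*Step 2: reduction to a compact set.* A *patch* is a pair $(G,a)$ with $a\in K$ and $G$ an open subset of $V(a)$. We construct a nonempty compact convex set $L\subseteq K$ and finitely many patches $(G_i,a_i)$ covering $L$, with $A(a_i)\subseteq L$, such that one of the following holds:

- **(I)** $\bigcap\{U(a_i):x\in G_i\}\ne\emptyset$ for every $x\in L$;
- **(II)** $\dim L=\dim K=N<\infty$.

First let $N=\dim K$. Cover $K_0$ by finitely many patches $(V(a),a)$. Let $L$ be the convex hull of $K_1$, the corresponding sets $A(a)$ and, if $\dim K<\infty$, a finite subset of $K$ that spans its affine hull. Then $L$ is compact. The part of $L$ not yet covered is compact and misses $K_0$. Cover it by finitely many patches $(V(a),a)$ with $a\notin K_0$; for these, $A(a)\subseteq K_1\subseteq L$. If $N<\infty$ we have (II). If $N=\infty$, condition (ii) gives (I).

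Now let $N<\dim K$. Then $E\subseteq E_1\cup\dots\cup E_N$, where each $E_j$ is zero-dimensional in $K$. For $1\le j\le N$, choose a family $\mathcal G_j$ of disjoint patches covering $E_j$, and put $\mathcal G_0=\{(V(a),a):a\notin E\}$. Together these families cover $K$. Choose finite subfamilies $\mathcal G'_j\subseteq\mathcal G_j$, $0\le j\le N$, such that the union $O$ of all their patches contains $K_0$. Let $L$ be the convex hull of $K_1$ and the sets $A(a)$ belonging to these finitely many patches.

For $j\ge1$, let $H_j$ be the union of the patches in $\mathcal G_j\setminus\mathcal G'_j$. It is open, contains $E_j\setminus O$, and misses every patch in $\mathcal G'_j$. The set $O$ and the sets $V(a)$ with $a\notin K_0$ cover $K$. Cover $E_j$ by disjoint open sets subordinate to this cover, discard those contained in $O$, and intersect the others with $H_j$. This gives a family $\mathcal G''_j$ of patches $(G,a)$ with $a\notin K_0$. It covers $E_j\setminus O$, and the patches in $\mathcal G'_j\cup\mathcal G''_j$ are disjoint. Finally, put $\mathcal G''_0=\{(V(a),a):a\notin E\cup K_0\}$.

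The families $\mathcal G'_j\cup\mathcal G''_j$, $0\le j\le N$, cover $K$, and all their patches satisfy $A(a)\subseteq L$. A point lies in at most $N$ patches with $j\ge1$, while the patches with $j=0$ have $U(a)=B$. By (ii), any finite subcover of $L$ satisfies (I).

*Step 3: removal of the highest multiplicity.* We construct a continuous map $\pi:L\to L$, a finite open cover $\{O_k\}$ of $L$, and convex sets $U_k\subseteq B$ with the following properties.

- **(α)** $\bigcap\{U_k:x\in O_k\}\ne\emptyset$ for every $x\in L$.
- **(β)** For each $k$, either $\pi(O_k)\subseteq G_i$ and $U_k=U(a_i)$ for some $i$, or (II) holds, $\pi(O_k)$ is a single relative interior point of $L$, and $U_k=B$.
- **(γ)** For every continuous map $g$ from $L$ into a polytope contained in $L$, there is $x\in L$ with $g(x)=\pi(x)$.

In case (I), take $\pi=\mathrm{id}$, $O_i=G_i\cap L$ and $U_i=U(a_i)$. Property (γ) is then Brouwer's theorem on the polytope.

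In case (II), identify the affine hull of $K$ with $\mathbb R^n$, $n=N$, with the maximum norm. Choose $\delta>0$ so that every subset of $L$ of diameter at most $2\delta$ lies in some $G_i$. Since $\partial L+\delta\mathbb Z^n$ has measure zero, we may place the origin so that $\delta\mathbb Z^n$ misses $\partial L$. Then $\Lambda=L\cap\delta\mathbb Z^n$ is a finite subset of $\operatorname{int}L$.

Choose $0<r<\delta/4$ so that the closed cubes of radius $2r$ about the points of $\Lambda$ lie in $\operatorname{int}L$. These cubes are disjoint. Define
$$\pi(x)=s+\max\Big\{0,\frac{\|x-s\|}{r}-1\Big\}(x-s)\quad\text{if }s\in\Lambda,\ \|x-s\|\le2r,$$
and $\pi(x)=x$ elsewhere in $\mathbb R^n$. Then $\pi$ is continuous, $\pi(L)\subseteq L$, and $\|\pi(x)-x\|\le2r$.

Cover $L$ by the open cubes of radius $r$ about the points of $\Lambda$ and by the sets $L\cap\Omega$, where $\Omega$ runs through the cover in Lemma 2.5. Pass to a finite subcover $\{O_k\}$. On each of the cubes $\pi$ is constant, and we assign to it $U_k=B$. Each set $\pi(L\cap\Omega)$ has diameter at most $\delta+4r<2\delta$. It therefore lies in some $G_i$, and we assign $U_k=U(a_i)$ to $L\cap\Omega$. This gives (β).

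A point $x$ lies in at most $n$ of the sets $L\cap\Omega$, and $\pi(x)$ belongs to all the corresponding sets $V(a_i)$. Thus (ii) gives (α).

For (γ), let $\tau:\mathbb R^n\to L$ be a continuous retraction. The map $x\mapsto x-\pi(x)+g(\tau(x))$ is continuous and bounded on $\mathbb R^n$, so it has a fixed point $x$. Then $\pi(x)=g(\tau(x))\in L$. As $\pi$ is the identity outside $L$, we get $x\in L$ and $\pi(x)=g(x)$.

*Step 4: a continuous choice of functionals.* Choose closed sets $M_k\subseteq O_k$ whose interiors in $L$ cover $L$, and put
$$R(x)=\bigcap\{U_k:x\in M_k\}.$$
This set is convex, and it is nonempty by (α). Also $R(x)\subseteq R(x')$ whenever $x'$ avoids the finitely many closed sets $M_k$ that do not contain $x$. Theorem 2.6 gives a continuous map $w$ from $L$ into a polytope $B_0\subseteq B$ such that $w(M_k)\subseteq U_k$ for all $k$.

*Step 5: the contradiction.* For $x\in L$, put
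$$P(x)=L\cap\{\pi(x)+t(z-\pi(x)): z\in Q(\pi(x),w(x)),\ 0<t\le1\}.$$
The set $Q(\pi(x),w(x))$ is convex and omits $\pi(x)$, so the same is true of $P(x)$. We verify the hypothesis of Theorem 2.6 at a point $x$. Choose $k$ with $x$ in the interior of $M_k$.

Suppose the first alternative in (β) holds. For $x'$ near $x$ we have $\pi(x')\in V(a_i)$ and $w(x')\in U(a_i)$. Apply $(*)$ at $a_i$ with $u=w(x)$. Since $w$ is continuous, some $z\in A(a_i)\subseteq L$ belongs to $P(x')$ for all $x'$ near $x$.

Suppose instead that $\pi\equiv s\in\operatorname{int}L$ on $O_k$. Since $s\notin S$, there is $z\in Q(s,w(x))$. By Proposition 2.2(a), applied to $B_0$, we have $z\in Q(s,w(x'))$ for $x'$ near $x$. For a small $t>0$ the point $s+t(z-s)$ lies in $L$, and hence in $P(x')$ for all $x'$ near $x$.

Thus $P$ has a continuous selection $g$ with values in a polytope contained in $L$. It satisfies $g(x)\ne\pi(x)$ for all $x$, contrary to (γ). $\square$

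In the setting of Kien, Wong and Yao, the theorem takes the following form.

**Corollary 3.2.** *Let $X$ be a dual Banach space with its weak\* topology, and let $K$ be closed. Assume (A1)–(A4) and (ii), and suppose the problem is $U(x)$-closed at each $x$. Suppose there is a norm bounded set $K'\subseteq K$ such that each $x\in K\setminus K'$ admits $z\in K'$ with $f(x,y,z)<0$ for all $y\in T(x)$. Then (3) holds with $\hat x\in K'$.*

*Proof.* Condition (iii) holds with $K_0=K_1$ equal to the intersection of $K$ with a large closed ball. No point outside $K'$ belongs to $S_V$. $\square$

Theorem 3.1 of Kien, Wong and Yao (2008) assumes that the sets $F(z)$, rather than $K$, are weak\* closed. To recover it in that form, take a closed ball $\Delta$ containing $K'$ in its norm interior, and a point $z_0\in K\cap\Delta$. Apply Theorem 3.1 to the scalar function $\langle u^*,f\rangle$ on $K\cap\Delta$, with $K_0=F(z_0)\cap\Delta$ and $K_1=\{z_0\}$. The solution lies in $K'$, and convexity in $z$ extends the inequality to all of $K$, as in their proof.

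**Remark 3.3.** Conditions (i) and (ii) can be checked without choosing functionals. Suppose the sets $f(x,T(x),z)$ are compact. Let $\Gamma(x)\ne Z$ be a closed convex cone containing $C$ such that, for all $z\in K$ and $\varepsilon>0$,
$$f(x',T(x'),z)\subseteq f(x,T(x),z)+\varepsilon e-\Gamma(x)\quad\text{for }x'\text{ near }x.$$
This is cone semicontinuity as in Tanaka (1997), with a larger cone that absorbs the jumps at $x$.

Put $U(x)=B\cap\Gamma(x)^*$. For such $x'$ we have $\varphi(x',u,z)\le\varphi(x,u,z)+\varepsilon$ for all $u\in U(x)$. Also $\varphi(x,\cdot,z)$ is continuous, because $B$ is equicontinuous. So the problem is $U(x)$-closed at $x$. By separation, $U(x_1),\dots,U(x_p)$ intersect exactly when
$$\Gamma(x_1)+\dots+\Gamma(x_p)\ne Z.$$

Next let $Z=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, so that $B$ is the simplex with vertices $e_1,\dots,e_m$. Criterion $i$ is *closed at $x$* if the problem is $\{e_i\}$-closed at $x$.

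**Corollary 3.4.** *Let $K$ be compact with $\dim K\geq1$, and assume (A1)–(A4). Let $J(x)$ be the set of criteria that are not closed at $x$, and put $E=\{x:J(x)\ne\emptyset\}$. Suppose that $|J(x)|\le k$ for all $x$, where $k\ge1$, and that*
$$m>k\min\{\dim K,\ d_K(E)+1\}. \tag{4}$$
*Then $S_W\ne\emptyset$. Moreover, $S_V\ne\emptyset$ in each of the following cases:*

*(a) $T$ is single-valued;*

*(b) at each $x$, the problem is $\{u\}$-closed for every $u\in B$ that vanishes on $J(x)$.*

*Proof.* Put $U(x)=\operatorname{co}\{e_i:i\notin J(x)\}$. By (4), these sets are nonempty and satisfy (ii) with $V(x)=K$. Case (b) follows from Proposition 2.2(b) and Theorem 3.1.

Suppose $S_W=\emptyset$. Then each $x$ admits $z$ with $f(x,y,z)<0$ for all $y\in T(x)$, so $\varphi(x,e_i,z)<0$ for all $i$. For $i\notin J(x)$ these inequalities persist near $x$. By convexity in $u$, we get $z\in Q_{U(x)}(x,u)$ for all $u\in U(x)$. Theorem 3.1 now yields a point of $S_V\subseteq S_W$, a contradiction. In case (a), $S_V=S_W$. $\square$

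When $E$ is countable, (4) holds as soon as $m>k$, whatever the dimension of $K$. One closed criterion at each point is then enough.

The next consequence extends Brouwer's theorem. It places no bound on the size of the jumps, in contrast with results on approximate fixed points of one discontinuous map, such as that of Adams and Frick (2025).

**Corollary 3.5.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $g_1,\dots,g_m:K\to K$. If at most $k$ of these maps are discontinuous at each point and $m>kn$, then $x\in\operatorname{co}\{g_1(x),\dots,g_m(x)\}$ for some $x\in K$.*

*Proof.* We may assume $k\ge1$ and $\dim K\ge1$. Corollary 3.4 gives a solution $x$ for the criteria $f_i(x,z)=(x-g_i(x))\cdot(z-x)$. Let $z$ be the point of $\operatorname{co}\{g_1(x),\dots,g_m(x)\}$ nearest to $x$. Then $f_i(x,z)\le-|x-z|^2$ for all $i$, which forces $z=x$. $\square$

The following example shows that no fixed functional need be available, even in the transfer sense.

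**Example 3.6.** Let $K=[-1,2]$, $m=2$ and $f(x,y,z)=(z-x)y$. Let $T=(T_1,T_2)$ be single-valued, with
$$T_1(x)=\sin(1/x)\ \ (x\ne0),\qquad T_1(0)=1,\qquad T_2(x)=T_1(1-x).$$
Then Corollary 3.4(a) applies, but there is no $u\in B$ for which the problem is transfer $\{u\}$-closed at every point. In particular, (1) fails for every $u^*$.

*Proof.* At most one criterion is discontinuous at each point, so (4) holds with $k=1$. Both coordinates of $T(0)$ are positive, so $0\notin S$. If $u_1\ge1/2$, the function $u_1T_1+u_2T_2$ is continuous on $(0,1)$ and takes both signs arbitrarily near $0$. Its zeros therefore accumulate at $0$, and $Q_{\{u\}}(0,u)=\emptyset$. If $u_2\ge1/2$, the same argument applies at the point $1$. $\square$

Intersections of finite order can suffice even when both $K$ and $E$ are infinite-dimensional.

**Theorem 3.7.** *Let $K$ be compact, and assume (A1)–(A4) and (i). Suppose that $U(x)$ depends only on $\kappa(x)$, where $\kappa:K\to\mathbb R^q$ is continuous. If any $q+1$ of the sets $U(x)$ intersect, then the conclusion of Theorem 3.1 holds.*

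*Proof.* Suppose $S=\emptyset$, and write $U(x)=U_{\kappa(x)}$. Step 1 above gives open neighborhoods $V(x)$ such that the problem is transfer $U(x)$-closed at every point of $V(x)$. By compactness, each $t\in\kappa(K)$ has an open neighborhood $G_t$ with $\kappa^{-1}(G_t)\subseteq\bigcup_{\kappa(x)=t}V(x)$.

Take a finite open cover $\{H_i\}$ of $\kappa(K)$, with $H_i\subseteq G_{t_i}$, such that no point lies in more than $q+1$ members. For each $x$, choose $i$ with $\kappa(x)\in H_i$, and put $U'(x)=U_{t_i}$ and $V'(x)=\kappa^{-1}(H_i)$. These data satisfy (i), and they satisfy the implication in (ii) for every $p$. Theorem 3.1 gives $S\ne\emptyset$, a contradiction. $\square$

## 4. Existence of solutions for locally star-pseudomonotone operators

Condition (i) can also come from monotonicity. We localize the star-pseudomonotonicity of Kien, Wong and Yao (2008) and their version of the upper sign-continuity of Hadjisavvas (2003).

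**Definition 4.1.** Let $\emptyset\neq U\subseteq B$. The problem is *of $U$-monotone type at $x$* if the following hold.

(a) There is a neighborhood $G$ of $x$ such that, for $x_1,x_2\in G$, $y_i\in T(x_i)$ and $u\in U$,
$$\langle u,f(x_1,y_1,x_2)\rangle\ge0\ \Longrightarrow\ \langle u,f(x_1,y_2,x_2)\rangle\ge0.$$

(b) If $u\in U$, $z\in K$, and $\langle u,f(x,y,z)\rangle\ge0$ for all $t\in(0,1)$ and $y\in T(x+t(z-x))$, then $\varphi(x,u,z)\ge0$.

(c) For each $y\in D$, we have $f(x,y,x)=0$, and $\langle u,f(x,y,\cdot)\rangle$ is convex for all $u\in U$.

(d) For $y\in D$ and $z\in K$, the function $(x',u')\mapsto\langle u',f(x',y,z)\rangle$ on $K\times U$ is u.s.c. at each point of $\{x\}\times U$.

**Theorem 4.2.** *Let $K$ be compact, and assume (A1)–(A4) and (ii). Suppose that at each $x\in K$ the problem is either $U(x)$-closed or of $U(x)$-monotone type. Then the conclusion of Theorem 3.1 holds.*

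*Proof.* We verify (i) at a point $x\notin S$ of monotone type, by the usual Minty argument. Let $u\in U(x)$ and $z\in Q(x,u)$. By (c), we may move $z$ towards $x$ and assume $[x,z]\subseteq G$. By (b), there are $t\in(0,1)$ and $y\in T(z_t)$, where $z_t=x+t(z-x)$, such that $\langle u,f(x,y,z)\rangle<0$. Then (c) gives $\langle u,f(x,y,z_t)\rangle<0$.

By (d), $\langle u',f(x',y,z_t)\rangle<0$ for $(x',u')$ near $(x,u)$ in $G\times U(x)$. By (a), it follows that $\langle u',f(x',y',z_t)\rangle<0$ for all $y'\in T(x')$. Hence $z_t\in Q_{U(x)}(x,u)$. $\square$

## 5. Sharpness of the intersection condition

In the next two theorems, $X$ is a separable Hilbert space of dimension $n\in\{1,2,\dots,\infty\}$, with inner product $(\cdot|\cdot)$ and the weak topology. The set $K$ is its closed unit ball, which is compact and metrizable. A problem is *linear* if $Y=D$ is the space of continuous linear operators $X\to Z$, with the topology of pointwise convergence, and $f(x,y,z)=y(z-x)$.

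**Theorem 5.1.** *Let $U_1,\dots,U_p$ be nonempty compact convex subsets of $B$ with empty intersection, where $p\le n$. Then there are a linear problem satisfying (A1)–(A4) and a compact convex set $E\subset K$ with $\dim E\le p-1$ such that:*

*(a) the problem is $B$-closed at each point of $K\setminus E$;*

*(b) at each point of $E$ it is $U_j$-closed for some $j$;*

*(c) $S_W=\emptyset$.*

*Proof.* We begin with a separation argument of Dubovitskii–Milyutin type. In $(Z^*)^p$ with the weak\* topology, the compact convex set $U_1\times\dots\times U_p$ misses the diagonal, which is a closed subspace. Hence there are $b_1,\dots,b_p\in Z$ with $\sum_j b_j=0$ such that the numbers $\mu_j=\max_{u\in U_j}\langle u,b_j\rangle$ have negative mean $\mu$. The vectors $c_j=b_j+(\mu-\mu_j)e$ satisfy
$$\sum_jc_j=0,\qquad\langle u,c_j\rangle<0\ \text{ for all }u\in U_j. \tag{5}$$

Choose orthonormal vectors $v_1,\dots,v_p\in X$, and put
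$$\xi_j(x)=(x|v_j),\qquad \nu=\sum_jv_j,\qquad\sigma(u)=\sum_j\langle u,c_j\rangle v_j,\qquad E=\sigma(B).$$
After multiplying all $c_j$ by a small positive number, we may assume that $E$ lies in the open unit ball. By (5), $E\perp\nu$, so $\dim E\le p-1$. The set $I_j=\{-\langle u,c_j\rangle:u\in U_j\}$ is a compact interval in $(0,\infty)$.

For $x\in E$ we have $\sum_j\xi_j(x)=0$. Let $j(x)$ be the least index $j$ with $\xi_j(x)\ge0$, and put
$$\rho(x)=\prod_{l<j(x)}|\xi_l(x)|>0,$$
an empty product being $1$. For $x\in K$, define the operator $y_xh=(x|h)e-\sum_l(v_l|h)c_l$. Put $T(x)=\{y_x\}$ for $x\notin E$, and
$$T(x)=\big\{h\mapsto y_xh+\rho(x)(\nu|h)(c_{j(x)}+se):\ s\in I_{j(x)}\big\}\quad\text{for }x\in E.$$
Each value is a point or a segment, so (A1)–(A4) hold. We have
$$\varphi(x,u,z)=(x-\sigma(u)\,|\,z-x)+\psi(x,u,z),$$
where $\psi=0$ for $x\notin E$, while for $x\in E$
$$\psi(x,u,z)=\rho(x)\psi_{j(x)}(u,z),\qquad\psi_j(u,z)=\max_{s\in I_j}\,(\langle u,c_j\rangle+s)(\nu|z).$$
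The first term of $\varphi$ is the sum of $-\|x\|^2$ and a continuous function of $(x,u)$, so it is u.s.c. on $K\times B$. Since $E$ is closed, (a) follows.

For (b), fix $z\in K$ and $x\in E$, and put $j=j(x)$. Each $\psi_l(\cdot,z)$ is continuous and bounded on $B$. For $u\in U_j$, the choice $s=-\langle u,c_j\rangle$ shows that $\psi_j(u,z)\ge0$.

Let $x'\to x$ within $E$. Eventually $j(x')\ge j$. Along the points with $j(x')=j$, we have $\rho(x')\to\rho(x)$. At points with $j(x')>j$ we have $\xi_j(x')<0\le\xi_j(x)$, so
$$\rho(x')\le|\xi_j(x')|\le|\xi_j(x')-\xi_j(x)|\to0. \tag{6}$$
Consequently, as $(x',u')\to(x,u)$ in $K\times U_j$,
$$\limsup\psi(x',u',z)\le\max\{0,\rho(x)\psi_j(u,z)\}=\psi(x,u,z).$$
Thus $\varphi(\cdot,\cdot,z)$ is u.s.c. at $(x,u)$ on $K\times U_j$, which proves (b).

For (c), first let $x\notin E$, and let $z$ be the point of $E$ nearest to $x$. Then $\varphi(x,u,z)\le-\|x-z\|^2<0$ for all $u\in B$, so $x\notin S_W$ by (2).

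Now let $x\in E$ and $j=j(x)$. The functionals $u\circ y$, with $u\in B$ and $y\in T(x)$, are represented by the compact convex set
$$M=\{x-\sigma(u)+\rho(x)(\langle u,c_j\rangle+s)\nu:\ u\in B,\ s\in I_j\}.$$
Suppose one of these vectors is zero. Since $x-\sigma(u)\perp\nu$, we get $x=\sigma(u)$ and $\langle u,c_j\rangle+s=0$. This is impossible, because $\langle u,c_j\rangle=\xi_j(x)\ge0$ and $s>0$.

Hence some $h\in X$ satisfies $(a|h)<0$ for all $a\in M$. For small $t>0$ the point $z=x+th$ lies in $K$, and $f(x,y,z)<0$ for all $y\in T(x)$ by (2). So $x\notin S_W$. $\square$

Let $\mathcal U$ be a family of nonempty compact convex subsets of $B$, and let $d\in\{0,1,\dots,\infty\}$. A problem on $K$ satisfying (A1)–(A4) is *of class $(\mathcal U,d)$* if there is a set $E\subseteq K$ with $\dim E\le d$ such that the problem is $B$-closed outside $E$ and, at each point of $E$, is $U$-closed for some $U\in\mathcal U$.

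**Theorem 5.2.** *On the unit ball $K$ of a separable Hilbert space of dimension $n$, with the weak topology, the following are equivalent.*

*(a) Every nonempty finite subfamily of $\mathcal U$ with at most $\min\{n,d+1\}$ members has a common element.*

*(b) Every problem of class $(\mathcal U,d)$ has a strong solution.*

*(c) Every linear problem of class $(\mathcal U,d)$ has a weak solution.*

*Proof.* Theorem 3.1 and Proposition 2.4(b) show that (a) implies (b). Clearly (b) implies (c). If (a) fails, Theorem 5.1 shows that (c) fails. $\square$

**Remark 5.3.** The bounds in Corollaries 3.4 and 3.5 are exact, already for single-valued operators. Suppose $1\le k<m\le k\min\{n,d+1\}$. Partition $\{1,\dots,m\}$ into $p=\lceil m/k\rceil$ nonempty blocks $J_j$ of size at most $k$, and let $U_j$ consist of the $u\in B$ that vanish on $J_j$.

In (5) we can take $c_j=\gamma(\mathbf 1_{J_j}-e/p)$ with a small $\gamma>0$. Then $I_j=\{\gamma/p\}$, so $T$ is single-valued. Its $i$-th component is
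$$T_i(x)=\begin{cases}x-\sigma(e_i)+\gamma\rho(x)\nu,&\text{if }x\in E\text{ and }i\in J_{j(x)},\\ x-\sigma(e_i),&\text{otherwise.}\end{cases}$$
At most $k$ criteria fail to be closed at each point, and none fails outside $E$, where $\dim E\le d$. Yet there is no solution.

For $n<\infty$, (6) shows that $T_i$ is continuous at $x$ unless $x\in E$ and $i\in J_{j(x)}$. For small $\gamma$, the maps $g_i(x)=x-T_i(x)$ send $K$ into $K$. They violate the conclusion of Corollary 3.5, since $0\in\operatorname{co}\{T_1(x),\dots,T_m(x)\}$ would make $x$ a solution.

Finally, the assertion about strong solutions in Corollary 3.4 fails if both (a) and (b) are dropped. For set-valued $T$, it is not even enough that every point have a neighborhood on which one fixed functional works.

**Example 5.4.** Let $K$ be the closed disc of radius $2$ about $0$ in $\mathbb R^2$, let $m=2$, and put $f(x,y,z)=(y_1\cdot(z-x),\,y_2\cdot(z-x))$. With $a_1=(-1,0)$, $a_2=(1,0)$ and $\nu=(0,1)$, define
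$$T(x)=\{(x-a_1+\alpha\nu,\ x-a_2+\beta\nu):(\alpha,\beta)\in\Sigma(x)\},$$
where
$$\Sigma(x)=\begin{cases}\{(0,0)\},&x\notin[a_1,a_2],\\ \operatorname{co}\{(1,0),(0,1)\},&x\in[a_1,a_2]\setminus\{a_1,a_2\},\\ \{1\}\times[0,1],&x=a_1,\\ [0,1]\times\{1\},&x=a_2.\end{cases}$$
Then criterion $i$ is closed at every point other than $a_i$, but $S_V=\emptyset$.

*Proof.* The range of $\alpha$ is $[0,1]$ on $[a_1,a_2]\setminus\{a_1\}$ and $\{0\}$ off the segment. Hence $\varphi(\cdot,e_1,z)$ is u.s.c. at every $x\ne a_1$. The second criterion is treated in the same way.

If $x\notin[a_1,a_2]$, the nearest point $z$ of the segment gives $f(x,y,z)<0$ for the only $y\in T(x)$.

Let $x\in[a_1,a_2]$ and $y\in T(x)$. An equality $u_1y_1+u_2y_2=0$ with $u\in B$ would force $x=u_1a_1+u_2a_2$ and $u_1\alpha+u_2\beta=0$, which the definition of $\Sigma$ excludes. So $0\notin[y_1,y_2]$, and some $h$ satisfies $y_1\cdot h<0$ and $y_2\cdot h<0$. Since $x$ is interior to $K$, we have $x+th\in K$ and $f(x,y,x+th)<0$ for small $t>0$. $\square$
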